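\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ent}{\operatorname{Ent}}

\title{\textbf{Releasing lock-ins among conforming agents with a zero-mean zeitgeist}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a planner can release a population from a lock-in without knowing the network or which of two decisions is better. Agents follow logit dynamics with a known rationality $\beta$. Their interactions are symmetric and non-negative, with total strength at most $J$ per agent. Their personal inclinations are bounded, share one unknown sign, and have magnitude at least $f$, where $0<f<J$. Put $\theta_*=4Jf/(J-f)^2$. For every $\beta$ and every $\theta<\theta_*$ we construct an explicit oscillating zeitgeist, of duration $T$ and integral zero, after which the relative entropy from equilibrium is at most $CT^{-\theta}$ per agent. The constant does not depend on the number $N$ of agents, the network or the initial state. Conversely, for $\theta>\theta_*$ and large $\beta$, no zeitgeist fixed in advance achieves this rate. The best worst-case time to equilibrium is therefore $N^{1/\theta_*+o(1)}$, as $N\to\infty$ and then $\beta\to\infty$, whereas without intervention it is exponential in $N$. The upper bound also holds for single-spin simulated annealing of the corresponding Ising ferromagnets.
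\end{abstract}

\section{Introduction}
In the binary decision model of Brock and Durlauf \cite{BD}, agents who value conformity can settle on a decision that all of them would prefer to abandon together. Bouchaud \cite{Bou} placed this model within a family of models on networks, in which every agent also responds to a common time-dependent influence $F(t)$, the \textit{zeitgeist}. Holehouse and Pollitt \cite{HP} solved the mean-field dynamics in time and computed the lifetime of these \textit{lock-ins}. It is exponential in the number of agents, so a large population left alone does not reach its equilibrium on any useful time scale.

Holehouse and Pollitt go on to ask which function $F(t)$ releases a lock-in fastest while keeping $\int F\,dt$ small. A planner who knows the better decision can subsidise it. However, planners often lack that knowledge, a difficulty David called the blind giant's quandary \cite{David}, and they rarely know the network. In this paper we answer the question for such a \textit{blind} planner. We assume symmetric conforming interactions of bounded total strength, and inclinations that share a sign and are bounded away from zero and infinity. One rapidly oscillating zeitgeist with $\int F\,dt=0$ then brings every such population to any fixed per-agent accuracy in a time independent of its size. The error decays as a power of the duration, and in the limit of high rationality no zeitgeist fixed in advance has a better worst-case exponent.

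The oscillation makes agents behave as if they were less rational, so that fading it out performs simulated annealing \cite{KGV}. Leonardos et al.\ \cite{Leo} proposed a temporary change of effective rationality as a cure for lock-in in a deterministic population game. For a fixed finite system, the best annealing exponent is known to be a ratio of an energy gain to an energy barrier \cite{HF,Cat}, with constants that depend on the system. Our exponent is this ratio for the mean-field model. What has to be shown is that it holds uniformly over networks of all sizes, and that policies which break detailed balance cannot improve it.

There are recent bounds on annealing for the zero-field mean-field Ising model \cite{He}, and a general route to such bounds through weak Poincar\'e inequalities \cite{HMRW}. Galanis and \v Stefankovi\v c \cite{GS} obtain these inequalities on random regular graphs by reversing small components one site at a time, and deduce convergence within a phase from an aligned start. We also reverse small components, but on arbitrary networks and for a population that may start in the wrong phase. Ferromagnets in a field can already be sampled quickly by cluster algorithms \cite{FGW,CJMYZ}, whose collective moves are not available to individual agents. One of our ingredients, Lemma \ref{lem:factor}, adapts the analysis of such an algorithm by Chen et al.\ \cite{CJMYZ}.

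Section \ref{sec:model} defines the model and the policy and states the results. Section \ref{sec:upper} proves that the policy works, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:econ} discusses the economic meaning and Section \ref{sec:conc} concludes. Three derivations are given in appendices.

\section{Binary decision model}\label{sec:model}
\subsection{Agents on a network}
Each of $N$ agents decides \textit{left}, $S_i=-1$, or \textit{right}, $S_i=1$. Agent $i$ revises at the times of an independent Poisson process of rate one, and then decides right with probability $p_\beta(I_i)$, where
\[
I_i=f_i+F(t)+\sum_jJ_{ij}S_j,\qquad p_b(x)=\frac1{1+e^{-2bx}}.
\]
Fix $J>f>0$ and $\bar f\ge f$. We call a population \textit{admissible} if the inclinations $f_i$ all have the same sign and
\begin{equation}\label{eq:adm}
J_{ij}=J_{ji}\ge0,\qquad J_{ii}=0,\qquad \sum_jJ_{ij}\le J,\qquad f\le|f_i|\le\bar f.
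\end{equation}
The common sign is the better decision. There is no bound on the number of neighbours, and the mean-field model is the case $J_{ij}=J/N$.

With $F=0$ and rationality $b$, the dynamics satisfies detailed balance with respect to
\[
\pi_b(S)\propto e^{b\mathcal H(S)},\qquad \mathcal H(S)=\sum_if_iS_i+\sum_{i<j}J_{ij}S_iS_j .
\]
A \textit{policy of duration $T$} is a deterministic measurable function $F$ that vanishes after time $T$. We write $\mu_t$ for the law of the state at time $t$, and $D(\mu\|\pi)=\sum_S\mu(S)\log(\mu(S)/\pi(S))$ for the relative entropy. After time $T$, neither $D(\mu_t\|\pi_\beta)$ nor the total variation distance $\|\mu_t-\pi_\beta\|_{\rm TV}$ can increase.

\subsection{A zeitgeist that lowers rationality}
For $0<b\le\beta$ define the waveform
\begin{equation}\label{eq:wave}
u_b(v)=\frac1{2b}\log\frac{\sin(\pi bv/\beta)}{\sin(\pi b(1-v)/\beta)},\qquad 0<v<1.
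\end{equation}
It is integrable and satisfies $u_b(1-v)=-u_b(v)$, so its integral is zero. Also $u_\beta=0$. In Appendix \ref{app:wave} we derive the identity
\begin{equation}\label{eq:mix}
\int_0^1p_\beta(x+u_b(v))\,dv=p_b(x)\qquad\text{for all }x.
\end{equation}
This is a form of the known self-decomposability of the logistic distribution \cite{Sim}. An agent who revises at a uniformly random phase of the waveform thus acts exactly as if their rationality were $b$.

Let $Q$ be the transition matrix over a period $[0,\delta]$ during which $F(t)=u_b(t/\delta)$. Let $P_t$ be the transition matrix over time $t$ with $F=0$ and rationality $b$. The following comparison is also proved in Appendix \ref{app:wave}.

\begin{lemma}\label{lem:period}
For interactions as in Eq.~\eqref{eq:adm}, any inclinations with $|f_i|\le\bar f$, any $\delta\le1$ and any law $\mu$,
\[
D(\mu Q\|\pi_b)\le D(\mu P_\delta\|\pi_b)+CN\delta^{3/2},
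\]
where $C$ depends only on $J,\bar f,\beta$. The same holds with $-u_b$ in place of $u_b$.
\end{lemma}

\subsection{The policy and the main results}
Put
\[
\theta_*=\frac{4Jf}{(J-f)^2}.
\]
Given $0<\theta<\theta_*$, choose $\eta\in(0,\frac12)$ with $(1-\eta)(1-2\eta)\theta_*\ge\theta$, and set
\[
\zeta=\frac{\eta f}{J+f},\qquad b_0=\min\Big\{\beta,\frac1{50(J+\bar f)}\Big\},\qquad b_r=\min\Big\{\beta,\frac{b_{r-1}}{1-\zeta}\Big\}.
\]
Let $R$ be the first index with $b_R=\beta$. Divide $[0,T]$ into equal stages $0,\dots,R$, and each stage into $\lceil T^{2\theta+3}\rceil$ equal periods. The \textit{fading policy} runs once through $u_{b_r}$ in each period of stage $r$. Its integral over every period is zero, and it depends only on $J,f,\bar f,\beta,\theta$ and $T$.

\begin{theorem}\label{thm:upper}
Let $\beta>0$ and $0<\theta<\theta_*$. There is a constant $C=C(J,f,\bar f,\beta,\theta)$ such that, for every $T\ge2$, every admissible population and every initial state, the fading policy gives
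\[
D(\mu_t\|\pi_\beta)\le CNT^{-\theta}\qquad\text{for all }t\ge T.
\]
The same bound holds for simulated annealing, in which $F=0$ and the rationality is $b_r$ during stage $r$ and $\beta$ afterwards.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\theta>\theta_*$. There is $\beta_0$ such that for every $\beta\ge\beta_0$ there is $T_0$ with the following property. For every $T\ge T_0$, every $N\ge T^\theta$ and every policy of duration $T$, some admissible population of $N$ agents, all starting on the worse decision, has
\[
D(\mu_T\|\pi_\beta)\ge NT^{-\theta}\qquad\text{and}\qquad\|\mu_T-\pi_\beta\|_{\rm TV}\ge\tfrac12 .
\]
\end{theorem}

Theorem \ref{thm:lower} puts no restriction on the amplitude, shape or integral of the policy. To combine the two results, let $T_N(\beta)$ be the infimum of the durations of policies that bring every admissible population of $N$ agents, from every initial state, within total variation distance $\frac14$ of equilibrium. By Pinsker's inequality, Theorem \ref{thm:upper} gives $T_N(\beta)\le N^{1/\theta_*+o(1)}$ for every $\beta$. A policy of a given duration is also a policy of any longer duration, so Theorem \ref{thm:lower} with $T=N^{1/\theta}$ then gives
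\begin{equation}\label{eq:minimax}
\lim_{\beta\to\infty}\liminf_{N\to\infty}\frac{\log T_N(\beta)}{\log N}
=\lim_{\beta\to\infty}\limsup_{N\to\infty}\frac{\log T_N(\beta)}{\log N}
=\frac{(J-f)^2}{4Jf}.
\end{equation}

\section{Release of lock-ins}\label{sec:upper}
Reversing all decisions changes the signs of the $f_i$ and of $F$. Since Lemma \ref{lem:period} covers both signs of the waveform, we may assume $f_i>0$. In this section $b\in[b_0,\beta]$, and $C,c$ denote positive constants depending only on $J,f,\bar f,\beta,\theta$.

We use the following standard facts. The first three concern a \textit{ferromagnet}, meaning a law $\nu\propto\exp(\sum a_{ij}S_iS_j+\sum h_iS_i)$ with $a_{ij},h_i\ge0$. They remain true if some agents are constrained to agree, since those agents can be merged.
\begin{enumerate}
\item[(a)] Increasing functions are positively correlated \cite{FKG}. Hence reweighting $\nu$ by an increasing function gives a stochastically larger law, and by a decreasing function a smaller one.
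\item[(b)] $\nu(S_iS_j)\ge0$ and $\nu(S_i)\ge\tanh h_i$ \cite{Gri}.
\item[(c)] All second derivatives of $\nu(S_i)$ in the fields $h_j$ are non-positive \cite{GHS}.
\item[(d)] For any laws, $\mu(G)\le D(\mu\|\nu)+\log\nu(e^G)$, and applying a transition matrix to both laws does not increase $D$.
\item[(e)] Write $\Ent_\nu g=\nu(g\log g)-\nu(g)\log\nu(g)$. For a product law this is at most the sum of the expected entropies in the single coordinates. On two points with probabilities $y=1/(1+e^w)$ and $1-y$, we have \cite{DS}
\[
\Ent g\le w\coth(w/2)\,y(1-y)(\sqrt{g_+}-\sqrt{g_-})^2\le(2+w)\,y\,(\sqrt{g_+}-\sqrt{g_-})^2 .
\]
\end{enumerate}

\subsection{Clusters of agents}
Given a state $S$, join each agreeing pair by a \textit{bond} independently with probability $1-e^{-2bJ_{ij}}$ \cite{ES}. Let $\omega$ be the set of bonds, and call its connected components \textit{clusters}. For sets of agents write
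\[
f_A=\sum_{i\in A}f_i,\qquad J(A,B)=\sum_{i\in A,\,j\in B}J_{ij},\qquad w_A=2bf_A,
\]
and let $S^A$ be $S$ with the decisions in $A$ reversed. If $S$ has law $\pi_b$ then, given $\omega$, the clusters decide independently, and a cluster $K$ decides left with probability $1/(1+e^{w_K})$.

A fixed fraction of the relative entropy is carried by these cluster decisions.

\begin{lemma}\label{lem:factor}
For every law $\mu$,
$D(\mu\|\pi_b)\le e^{16J/f}\,\E_\mu D\big(\mu(\cdot|\omega)\,\|\,\pi_b(\cdot|\omega)\big)$.
\end{lemma}

The proof is in Appendix \ref{app:factor}. Fix a threshold $W\ge2$, and call a cluster \textit{small} if $w_K\le W$ and \textit{large} otherwise. We will show that small clusters are reversed by the dynamics in the time available, while large left clusters are rare and remain so.

\subsection{Reversing a small cluster}
Put $\mathcal E(\varphi)=\sum_i\sum_S\pi_b(S)(\varphi(S^{\{i\}})-\varphi(S))^2$. The next lemma is the source of the exponent $\theta_*$.

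\begin{lemma}\label{lem:path}
For every function $\varphi$,
\[
\E_{\pi_b}\sum_{K\ \mathrm{small,\ left}}\big(\varphi(S^K)-\varphi(S)\big)^2\le\exp\big(W/\theta_*+CW^{3/4}\big)\,\mathcal E(\varphi).
\]
\end{lemma}

\begin{proof}
Fix $S$ and a set $K$ of $n$ left agents with $w_K\le W$, so that $n\le CW$. Let $V_+$ and $V_-$ be the right and left agents outside $K$. Let $\chi(K)$ be the probability that independent bonds inside $K$ connect it. The probability of seeing the state $S$ with $K$ as a cluster is
\[
\pi_b(S,K)=\pi_b(S)\,\chi(K)\,e^{-2bJ(K,V_-)}.
\]
Split $K$ into $A$ and $B$, and let $S'=S^A$. Computing $\mathcal H(S)-\mathcal H(S')$ gives
\begin{equation}\label{eq:weight}
\pi_b(S,K)=\pi_b(S')\,\chi(K)\,e^{2b[J(A,B)-f_A-J(A,V_+)-J(B,V_-)]}.
\end{equation}

Many sets $K$ lead to the same intermediate state $S'$, and we count them with an auxiliary percolation. Fix $S'$, an agent $v$ that is left in $S'$, and $s\in(0,1)$. Keep $v$, and independently keep each other agent $j$ with probability $s_j$, equal to $s$ if $S'_j=1$ and to $1-s$ otherwise. Join kept pairs with probability $1-e^{-2bJ_{ij}}$, whatever their decisions. Let $\psi(K)$ be the probability that the component of $v$ is $K$. For $v\in B$, Jensen's inequality gives
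\begin{align*}
\psi(K)&=\chi(K)s^{|A|}(1-s)^{|B|-1}\prod_{j\notin K}\big(1-s_j+s_je^{-2bJ(K,\{j\})}\big)\\
&\ge\chi(K)s^{|A|}(1-s)^{|B|-1}e^{-2b[sJ(K,V_+)+(1-s)J(K,V_-)]}.
\end{align*}
With Eq.~\eqref{eq:weight} this yields
\begin{equation}\label{eq:count}
\pi_b(S,K)\,s^{|A|}(1-s)^{|B|-1}\le\pi_b(S')\,\psi(K)\,e^{2b\Phi(A,s)},
\end{equation}
where
\[
\Phi(A,s)=J(A,B)-f_A+[sJ(K,V_+)-J(A,V_+)]+[(1-s)J(K,V_-)-J(B,V_-)].
\]

Now reverse the agents of $K$ at independent uniform times $U_i\in[0,1]$, and let $A_s=\{i\in K:U_i<s\}$. Both square brackets have mean zero when $A=A_s$. Since $n\le f_K/f$,
\[
\E\,\Phi(A_s,s)\le s(1-s)Jn-sf_K\le f_K\Big(\frac Jfs(1-s)-s\Big)\le\frac{f_K}{\theta_*}.
\]
Moving one agent between $A$ and $B$ changes $\Phi$ by at most $c_1=2J+\bar f$. By the Efron--Stein inequality, $\Phi(A_s,s)$ has variance at most $c_1^2n$.

Cut $[0,1]$ into $\lceil n^{1/4}\rceil$ equal cells. By Chebyshev's inequality, with probability at least $\frac12$ every cell contains at most $4n^{3/4}$ of the $U_i$, and $\Phi$ exceeds its mean by at most $3c_1n^{3/4}$ at the left end of every cell. Since $|\partial_s\Phi|\le Jn$, on this event
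\[
2b\,\Phi(A_s,s)\le W':=W/\theta_*+CW^{3/4}\qquad\text{for all }s.
\]
Apply the Cauchy--Schwarz inequality along the $n$ reversals and average over this event:
\[
\big(\varphi(S^K)-\varphi(S)\big)^2\le2n\sum_{v\in K}\int_0^1\sum_{\substack{A\subseteq K\setminus\{v\}\\2b\Phi(A,s)\le W'}}s^{|A|}(1-s)^{|B|-1}\big(\varphi(S^{A\cup\{v\}})-\varphi(S^A)\big)^2\,ds.
\]
Multiply by $\pi_b(S,K)$, sum over $S$ and $K$, and use Eq.~\eqref{eq:count}. The pair $(S',K)$ determines $A$ and $S$, and $\sum_K\psi(K)=1$ for fixed $S',v,s$. The total is therefore at most $CWe^{W'}\mathcal E(\varphi)$.
\end{proof}

\subsection{Relating the entropy to its rate of decay}
Let
\[
X(S)=\E\Big[\sum_{K\ \mathrm{large,\ left}}w_K\ \Big|\ S\Big].
\]
This function is decreasing in $S$. To see this, draw bonds on all pairs first and then discard those between disagreeing agents. Adding left agents can only create, enlarge or merge left clusters.

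\begin{lemma}\label{lem:lsi}
For every law $\mu$, with $g=\mu/\pi_b$,
\[
D(\mu\|\pi_b)\le C\Big[e^{W/\theta_*+CW^{3/4}}\mathcal E(\sqrt g)+\mu(X)+NWe^{-W}\Big].
\]
\end{lemma}

\begin{proof}
The expectation in Lemma \ref{lem:factor} equals $\E_{\pi_b}\Ent_{\pi_b(\cdot|\omega)}g$. By (e) it is at most
\[
\E_{\pi_b}\sum_{K\ \mathrm{left}}(2+w_K)\big(\sqrt{g(S^K)}-\sqrt{g(S)}\big)^2 .
\]
Lemma \ref{lem:path} bounds the terms from small clusters. The term from a large cluster is at most $2w_K(g(S)+g(S^K))$. The parts with $g(S)$ sum to $2\mu(X)$. Given $\omega$, the mean of $\one\{K\text{ left}\}g(S^K)$ is at most $e^{-w_K}\pi_b(g|\omega)$. There are at most $N$ clusters, so the remaining parts sum to at most $2NWe^{-W}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Every law satisfies $D(\mu\|\pi_b)\le CN$, so we may assume that $T$ is large. Take $W=(1-\eta)\theta_*\log T$ and let $\delta$ be the length of a period. Then
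\begin{equation}\label{eq:scales}
e^{W/\theta_*+CW^{3/4}}\le CT^{1-\eta/2},\qquad e^{-(1-2\eta)W}\le T^{-\theta},\qquad T\delta^{1/2}\le T^{-\theta}.
\end{equation}
Let $D_r$ be the relative entropy from $\pi_{b_r}$ at the end of stage $r$, and put $D_{-1}=0$. Consider stage $r$, with $b=b_r$ and initial law $\mu$. We first show that, for every number $m$ of periods within the stage and every $t\le\delta$,
\begin{equation}\label{eq:rare}
\mu Q^mP_t(X)\le C(D_{r-1}+NT^{-\theta}).
\end{equation}

\textit{Large clusters in stage $0$.} Each agent has on average at most $2b_0J\le0.04$ bonds, whatever the state. Dominate the cluster $K$ of a given agent by a branching process. Since $e\cdot e^{0.04(3-1)}<3$, induction on the number of generations gives $\E e^{|K|}\le3$. Also $w_K\le|K|/25$, so $w_K\one\{w_K>W\}\le e^{|K|-W}$. Hence $X\le3Ne^{-W}$ in every state.

\textit{Large clusters in later stages.} We compare with a population whose inclinations are $(1-\eta)f_i$. Let $\pi',Q',P'_t$ be its counterparts of $\pi_b,Q,P_t$. Under $\pi'$, given the bonds, a cluster is left with probability at most $e^{-(1-\eta)w_K}$. By Jensen's inequality and conditional independence,
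\begin{equation}\label{eq:moment}
\log\pi'(e^{\eta X})\le Ne^{-(1-2\eta)W}.
\end{equation}
Put $a=b_{r-1}\ge(1-\zeta)b$. The ratio $\pi_a/\pi'$ is increasing, because
\[
(a-(1-\eta)b)f_i\ge(\eta-\zeta)bf=\zeta bJ\ge(b-a)J.
\]
By (a), $\pi_a$ is stochastically larger than $\pi'$. A monotone coupling of these two laws gives a transition matrix that maps $\pi_a$ to $\pi'$ and only moves agents to the left. Let $\mu'$ be the image of $\mu$ under it. Then $\mu'$ is stochastically smaller than $\mu$, and $D(\mu'\|\pi')\le D_{r-1}$ by (d).

Running both populations with the same revision times and noise preserves their order, so $\mu Q^mP_t(X)\le\mu'Q'^mP'_t(X)$. By Lemma \ref{lem:period} and (d),
\[
D(\mu'Q'^mP'_t\|\pi')\le D_{r-1}+CNT\delta^{1/2}.
\]
Applying (d) with $G=\eta X$, and using Eqs.~\eqref{eq:scales} and \eqref{eq:moment}, proves Eq.~\eqref{eq:rare}.

\textit{Decay of the entropy.} All switching rates of $P_t$ are at least $c$. Detailed balance and the inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ show that $H(t)=D(\mu Q^mP_t\|\pi_b)$ satisfies $H'\le-c\,\mathcal E(\sqrt{g_t})$, where $g_t=\mu Q^mP_t/\pi_b$. By Lemma \ref{lem:lsi} and Eqs.~\eqref{eq:scales} and \eqref{eq:rare},
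\[
H'\le-\lambda(H-H_*),\qquad\lambda=cT^{-1+\eta/2},\qquad H_*=C(D_{r-1}+NT^{-\theta}).
\]
With Lemma \ref{lem:period} this gives
\[
D(\mu Q^{m+1}\|\pi_b)-H_*\le e^{-\lambda\delta}\big(D(\mu Q^m\|\pi_b)-H_*\big)+CN\delta^{3/2}.
\]
Iterating through the stage,
\[
D_r\le H_*+CNe^{-\lambda T/(R+1)}+CNT\delta^{1/2}\le C(D_{r-1}+NT^{-\theta}).
\]
The number of stages is a constant, so $D_R\le CNT^{-\theta}$. For simulated annealing the same proof applies with $Q=P_\delta$. \qed

\section{Limits on any blind policy}\label{sec:lower}
The obstruction is a mean-field group of $k$ agents, with $J_{ij}=J/k$ and $k$ proportional to $\log T$. We call it the \textit{plus group} if every $f_i=f$ and the \textit{minus group} if every $f_i=-f$. Let $n(t)$ be the number of right agents. We choose $k$ slightly too large for the group to escape unaided by time $T$. Any help that moves the plus group to the right will then move the minus group to the right far more often than its equilibrium allows.

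\subsection{Schedules and their costs}
Choose $\eta\in(0,1)$ with $\theta_*(1-\eta)^{-3}<\theta$, and put $\eta'=\eta(J-f)/J$. For an integer $L\ge2$ define
\[
\Delta=\frac{4\beta J}L,\quad j=\Big\lceil\frac{Lf}J\Big\rceil,\quad x=2\beta(J-f)(1-\eta),\quad\Lambda=\frac{x^2}{2\Delta}=(1-\eta)^2\frac{2\beta Lf}{\theta_*},\quad d=\lceil\Lambda\rceil .
\]
Error terms will be absorbed in $E=C_1\beta+C_L\log\beta$. Here $\beta\ge3$, $C_1$ is a sufficiently large constant depending only on $J,f$, and $C_L$ denotes sufficiently large constants depending only on $J,f,L$. Taking first $L$ and then $\beta$ large, we may assume
\begin{equation}\label{eq:E}
3E\le\eta\Lambda,\qquad5E\le\eta'\beta Lf .
\end{equation}
Finally set $s=\lceil\log T/((1-\eta)\Lambda)\rceil$ and $k=Ls$. Throughout, $T$ is larger than a threshold that does not depend on the policy.

For integers $l$ let
\[
q_l(t)=p_\beta\big(f+F(t)+J(2l/L-1)\big),\qquad\text{so that}\qquad e^{-\Delta}q_l\le q_{l-1}\le q_l.
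\]
In the plus group, an agent who revises while $n<ls$ decides right with probability at most $q_l$. In the minus group, an agent who revises while at least $ls$ others are right decides right with probability at least $q_{l-j}$.

For an integer $m\ge0$ let $\mathcal I_m=[\max(0,m-d),m+2]$. A \textit{schedule} for the indices $a,\dots,a'$ is a sequence of successive non-overlapping intervals $G_a,\dots,G_{a'}$ in $\mathcal I_m$. Its cost is $\sum_lc_l$, where
\[
c_l=-\log\int_{G_l}q_l(t)\,e^{t-m-2}\,dt\ge0 .
\]
Let $\Gamma_m^+$ be the infimum of the cost for the indices $2,\dots,L$, and $\Gamma_m^-$ the infimum for $-j,\dots,L-1-j$. These costs bound the first passage probabilities of the two groups in opposite directions.

\begin{lemma}\label{lem:plus}
If the plus group starts with $n(0)=0$, then for every integer $M\ge0$ it reaches $n=k$ before time $M+1$ with probability at most
$e^{sE}\sum_{m=0}^Me^{-s\min(\Gamma_m^+,\Lambda)}$.
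\end{lemma}

The proof is in Appendix \ref{app:fpt}.

\begin{lemma}\label{lem:minus}
From any state at the start of $\mathcal I_m$, the minus group has $n(m+2)=k$ with probability at least $e^{-s\Gamma_m^-}$.
\end{lemma}

\begin{proof}
Generate each decision by comparing a uniform variable with the probability of deciding right. Split the agents into blocks $0,\dots,L-1$ of size $s$, and fix a schedule. Require that each agent in block $l$ has their last revision in $\mathcal I_m$ at a time $t\in G_{l-j}$, with uniform variable below $q_{l-j}(t)$. These events are independent, and each has probability $e^{-c_{l-j}}$. If all of them occur then, by induction on $l$, block $l$ is right from the end of $G_{l-j}$ until time $m+2$.
\end{proof}

\begin{lemma}\label{lem:surgery}
If $\Gamma_m^+<\Lambda$, then $\Gamma_m^-\le\Gamma_m^++2\beta Lf(1-\eta')+E$.
\end{lemma}

\begin{proof}
Take a schedule for $2,\dots,L$ of cost below $\Lambda$. Since $x\le(L-1)\Delta$,
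\[
\sum_{l=2}^L\max\{x-\Delta(l-2),0\}\ge\frac{x^2}{2\Delta}=\Lambda .
\]
So some $l$ has $c_l+\Delta(l-2)<x$. Cut $G_l$ into $j+3$ pieces of equal mass under $q_l(t)e^t\,dt$, and give them the indices $l-2-j,\dots,l$. Lower the index of each of the $l-2$ earlier intervals by $j+2$. This produces a schedule for $-j,\dots,L$.

Lowering an index by one costs at most $\Delta$, so the cost has risen by at most
\[
(j+2)\big(c_l+\Delta(l-2)\big)+\tfrac12\Delta(j+3)^2+(j+3)\log(j+3)\le\frac{Lf}J(x+2\beta f)+E .
\]
The right-hand side equals $2\beta Lf(1-\eta')+E$. Dropping the indices above $L-1-j$ does not increase the cost.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Put $\varepsilon=e^{-2\beta fk}$. Comparing the two unanimous states shows that, at equilibrium, either group is unanimous on the worse decision with probability at most $\varepsilon$. We claim that one of the two groups, started unanimous on its worse decision, satisfies
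\begin{equation}\label{eq:claim}
\Prob(\text{unanimous on the worse decision at time }T+3)\ge\varepsilon^{1-\eta'/2}.
\end{equation}

For $t\le T+1$, let $a_+(t)$ be the probability that the plus group, started from $n=0$ at time $t$, reaches $n=k$ by time $T+1$. Let $a_-(t)$ be the probability that the minus group, started from $n=k$ at time $t$, reaches $n=0$ by time $T+1$. Both functions are continuous and vanish at $T+1$. Put $\gamma=\frac12(2e)^{-k}$.

\textit{Late mistakes persist.} Suppose that the minus group has $n(t)=k$, where either $T<t\le T+3$, or $t\le T$ and $a_-(t)\le\gamma$. Then
\begin{equation}\label{eq:persist}
\Prob(n(T+3)=k)\ge\gamma e^{-3k}\ge e^{-sE}.
\end{equation}
In the first case it suffices that nobody revises. In the second case, call a state \textit{high} if $-f+J(2n+1-k)/k\ge0$. From a high state at time $T$, the group has $n(T+1)=k$ with probability at least $2\gamma$: let each left agent revise exactly once and decide right, and let nobody else revise. In the same way, from any other state it reaches $n=0$ with probability at least $2\gamma$. As $a_-(t)\le\gamma$, the state at time $T$ is high with probability at least $\frac12$. Requiring no revisions during $[T+1,T+3]$ gives Eq.~\eqref{eq:persist}.

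If $\max(a_+,a_-)<\gamma$ throughout $[0,T+1]$, the claim follows from Eq.~\eqref{eq:persist} at $t=0$ and Eq.~\eqref{eq:E}. Otherwise let $t_*$ be the last time at which this maximum equals $\gamma$. Reversing all decisions and the sign of $F$ exchanges the two groups, so we may assume $a_+(t_*)=\gamma$. Then Eq.~\eqref{eq:persist} applies at every $t\in[t_*,T+3]$.

\textit{Late mistakes occur.} Apply Lemmas \ref{lem:plus}--\ref{lem:surgery} with time measured from $t_*$ and with $M=\lfloor T+1-t_*\rfloor$. Since $\gamma\ge e^{-sE}$, Lemma \ref{lem:plus} gives
\[
\sum_{m\le M}e^{-s\min(\Gamma_m^+,\Lambda)}\ge e^{-2sE}.
\]
The terms with $\Gamma_m^+\ge\Lambda$ contribute at most $(T+2)e^{-s\Lambda}\le2e^{-\eta s\Lambda}\le\frac12e^{-2sE}$. Applying Lemma \ref{lem:surgery} to the other terms,
\[
\sum_{m\le M}e^{-s\Gamma_m^-}\ge\tfrac12\,\varepsilon^{1-\eta'}e^{-3sE}.
\]
Some residue class of $m$ modulo $d+3$ carries at least a fraction $1/(d+3)$ of this sum, and its windows $\mathcal I_m$ are disjoint. By Lemma \ref{lem:minus} and the Markov property, the minus group visits $n=k$ during $[t_*,T+3]$ with probability at least $\varepsilon^{1-\eta'}e^{-4sE}$, whatever its state at $t_*$. Using Eq.~\eqref{eq:persist} at the first such visit, and then Eq.~\eqref{eq:E}, proves Eq.~\eqref{eq:claim}.

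\textit{From one group to a population.} Our choice of $k$ gives $\log(1/\varepsilon)=\theta_*(1-\eta)^{-3}\log T+O(1)$. Take $\lfloor N/k\rfloor$ disjoint copies of the group in Eq.~\eqref{eq:claim}, and leave the other agents isolated, with the same inclination.

If an event has probability $y$ under one law and at most $\varepsilon$ under another, their relative entropy is at least $y\log(y/\varepsilon)-y$. Each copy therefore contributes at least $\varepsilon$ to $D(\mu_{T+3}\|\pi_\beta)$, and the total is at least $N\varepsilon/(2k)\ge NT^{-\theta}$.

Since $N\ge T^\theta$, there are at least $\lceil\varepsilon^{-1+\eta'/4}\rceil$ copies. Among that many, some copy is unanimous on the worse decision with probability tending to one under $\mu_{T+3}$, and to zero under $\pi_\beta$. This gives the bound in total variation. Both distances are at least as large at time $T$ as at time $T+3$. \qed

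\section{Implications for the social planner}\label{sec:econ}
\subsection{Information and effort}
The planner in Theorem \ref{thm:upper} never learns which decision is better. That information lies in the agents' inclinations, and the policy weakens conformity for long enough to let them act on it. The entropy bound also controls individual decisions. By the last inequality of Appendix \ref{app:factor},
\[
\frac1N\sum_i\big(\E S_i(t)-\pi_\beta(S_i)\big)^2\le CT^{-\theta}\qquad\text{for all }t\ge T.
\]
By (b), each agent takes the better decision at equilibrium with probability at least $p_\beta(f)$.

The net effort $\int F\,dt$ is zero. The gross effort $\int|F|\,dt$ is at most $T\log2/b_0$ (Appendix \ref{app:wave}), which for a fixed per-agent accuracy is independent of $N$. These are worst-case guarantees, and they are slow when conformity is much stronger than the inclinations. For $J/f=60$, a ratio used in \cite{HP}, the exponent in Eq.~\eqref{eq:minimax} is about $14.5$.

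\subsection{Altruistic agents}
Suppose that agents give weight $\alpha$ to the utility of others. For symmetric interactions this multiplies every $J_{ij}$ by $1+\alpha$ \cite{HP}, so both theorems apply with $(1+\alpha)J$ in place of $J$. The exponent in Eq.~\eqref{eq:minimax} becomes
\[
\frac{((1+\alpha)J-f)^2}{4(1+\alpha)Jf},
\]
which is strictly increasing in $\alpha$. Holehouse and Pollitt observed that altruism prolongs lock-ins. At high rationality this remains true, in the worst case, under the best blind policy.

\section{Conclusion}\label{sec:conc}
We have shown that one zero-mean zeitgeist brings every admissible population towards equilibrium at a per-agent rate independent of its size and network. In the limit of high rationality its exponent is the best that a policy fixed in advance can guarantee, and the hardest populations consist of mean-field groups of logarithmic size. Several questions remain:
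\begin{enumerate}
\item What is the optimal exponent at a fixed rationality, or on networks of bounded degree? Our lower bound matches the upper bound only as $\beta\to\infty$, and it uses groups of growing size.
\item The waveform requires the exact value of $\beta$, oscillates quickly and has logarithmic peaks. How much is lost if $\beta$ is uncertain, or if the frequency and amplitude are capped?
\item How much does a planner gain by observing the average opinion?
\item What is possible when the inclinations have mixed signs, or when there are more than two decisions?
\end{enumerate}

\appendix
\section{Averaging over the waveform}\label{app:wave}
\textit{Derivation of Eq.~\eqref{eq:mix}.} The case $b=\beta$ is immediate, so let $\rho=b/\beta<1$ and $a=\pi\rho$. For $z=2bu_b(v)$, direct calculation gives
\[
\frac{dz}{dv}=\frac{a\sin a}{\sin(av)\sin(a(1-v))},\qquad\cosh z+\cos a=\frac{\sin^2a}{2\sin(av)\sin(a(1-v))}.
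\]
If $V$ is uniform on $(0,1)$, then $Z=2bu_b(V)$ therefore has density $\sin a/(2a(\cosh z+\cos a))$. We use the integral \cite{GR}
\[
\int_0^\infty\frac{\cos(\xi z)}{\cosh z+\cos a}\,dz=\frac{\pi\sinh(a\xi)}{\sin a\,\sinh(\pi\xi)},\qquad0<a<\pi .
\]
It shows that $Z$ has characteristic function $\sinh(\pi\rho\xi)/(\rho\sinh\pi\xi)$.

Let $Y$ be an independent standard logistic variable, whose characteristic function is $\pi\xi/\sinh\pi\xi$. Multiplying characteristic functions shows that $\rho Y-Z$ is again standard logistic. Hence
\[
\E\,p_\beta(x+u_b(V))=\Prob(\rho Y-Z\le2bx)=p_b(x).
\]
Jensen's inequality also gives $\E|Z|\le\E|\rho Y-Z|=2\log2$, so $\int_0^1|u_b|\le(\log2)/b$.

\textit{Proof of Lemma \ref{lem:period}.} In both processes, a revising agent decides right if $f_i+\sum_jJ_{ij}S_j$ exceeds a random threshold. The threshold is $Y/(2\beta)-F(t)$ under $Q$ and $Y/(2b)$ under $P_\delta$. If the agent revises exactly once, the time of revision is uniform. By Eq.~\eqref{eq:mix} the two thresholds then have the same law, for either sign of the waveform, and its density is at most $b/2$.

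Start both processes in the same state. Couple them, independently across agents, so that each agent revises equally often in both, and has the same threshold if they revise exactly once. Agent $i$ can end in different states in only two ways. They may revise at least twice, which has probability at most $\delta^2/2$. Or they may revise once, with a threshold within $2\sum_jJ_{ij}\one\{j\text{ revises}\}$ of the initial value of $f_i+\sum_jJ_{ij}S_j$, which has probability at most $2bJ\delta^2$.

So each agent disagrees with probability at most $C\delta^2$, and the two expectations of $\mathcal H$ differ by at most $CN\delta^2$. The two Shannon entropies differ by at most the sum of the entropies of the disagreement indicators, which is at most $CN\delta^{3/2}$. Up to a constant, $D(\cdot\|\pi_b)$ is minus the Shannon entropy minus the expectation of $b\mathcal H$. \qed

\section{Relative entropy given the bonds}\label{app:factor}
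Here we prove Lemma \ref{lem:factor}. We reveal the bonds gradually, following the localization scheme of \cite{CJMYZ,CE}. The correlation inequalities (a)--(c) take the place of the bound on degrees used in \cite{CJMYZ}. Put $h=bf$.

\textit{A variance bound.} Consider a ferromagnet with all fields at least $h/2$, and add $y\in[-h/2,0]$ to every field. The mean of $S_i$ lies in $[0,1]$ and is concave in $y$, by (b) and (c). Its derivative at $y=0$, which is $\sum_j\operatorname{Cov}(S_i,S_j)$, is thus at most $2/h$. The covariances are non-negative, so for all real $\ell_i$,
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\sum_i\ell_iS_i\Big)\le\frac2h\sum_i\ell_i^2 .
\end{equation}

\textit{Pair correlations.} Let $\nu$ be a ferromagnet with all fields at least $h$, and let $\mu$ be any law. Put $d_{ij}=\mu(S_iS_j)-\nu(S_iS_j)$. We claim that
\begin{equation}\label{eq:pair}
\Sigma:=\sum_{i<j}J_{ij}d_{ij}^2\le\frac{16J}hD(\mu\|\nu).
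\end{equation}
Let $G=\sum_{i<j}J_{ij}d_{ij}S_iS_j$, so that $\mu(G)-\nu(G)=\Sigma$. Let $\ell=\sum_i\ell_iS_i$ with $\ell_i=\sum_jJ_{ij}|d_{ij}|\le2J$. Both $\ell+G$ and $\ell-G$ are increasing, and $\sum_i\ell_i^2\le2J\Sigma$ by the Cauchy--Schwarz inequality.

Write $\nu_\varphi$ for $\nu$ reweighted by $e^\varphi$, and let $0\le y\le h/(4J)$. By (a), applied to the ferromagnets $\nu_{\pm y\ell}$, both $\nu_{yG}$ and $\nu$ lie stochastically between $\nu_{-y\ell}$ and $\nu_{y\ell}$. Writing $2G=(\ell+G)-(\ell-G)$ and using Eq.~\eqref{eq:var},
\[
\nu_{yG}(G)-\nu(G)\le\nu_{y\ell}(\ell)-\nu_{-y\ell}(\ell)\le8yJ\Sigma/h .
\]
Integrating in $y$ gives $\log\nu(e^{y(G-\nu(G))})\le4y^2J\Sigma/h$. By (d), $y\Sigma\le D(\mu\|\nu)+4y^2J\Sigma/h$. Taking $y=h/(8J)$ proves Eq.~\eqref{eq:pair}.

\textit{Revealing the bonds.} Given $S$, let each agreeing pair acquire its bond at rate $2J_{ij}$ during an auxiliary time interval $[0,b]$. Let $\mu^r$ and $\pi^r$ be the conditional laws of $S$ given the history up to time $r$, for the priors $\mu$ and $\pi_b$. By Bayes' rule,
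\[
\pi^r(S)\propto\one\{\text{bonded pairs agree}\}\exp\Big((b-r)\sum_{i<j}J_{ij}S_iS_j+b\sum_if_iS_i\Big),
\]
so Eq.~\eqref{eq:pair} applies to $\nu=\pi^r$. At $r=b$ the conditional laws are $\mu(\cdot|\omega)$ and $\pi_b(\cdot|\omega)$.

Put $H(r)=\E_\mu D(\mu^r\|\pi^r)$. By the chain rule, $H(0)-H(r)$ is the relative entropy between the two laws of the history. Under these laws a missing bond appears at the rates $2J_{ij}x_{ij}$ and $2J_{ij}y_{ij}$, where $x_{ij}=\mu^r(S_i=S_j)$ and $y_{ij}=\pi^r(S_i=S_j)$. By (b), $y_{ij}\ge\frac12$. The formula for the relative entropy of jump processes, together with Eq.~\eqref{eq:pair}, gives
\[
-H'(r)=\E_\mu\sum_{i<j}2J_{ij}\Big(x_{ij}\log\frac{x_{ij}}{y_{ij}}-x_{ij}+y_{ij}\Big)\le\E_\mu\sum_{i<j}4J_{ij}(x_{ij}-y_{ij})^2\le\frac{16J}hH(r).
\]
Hence $H(0)\le e^{16J/f}H(b)$. \qed

The bound used in Section \ref{sec:econ} also follows from Eq.~\eqref{eq:var}. Apply (d) with $G=\frac h4\sum_i(\mu(S_i)-\pi_b(S_i))S_i$ to obtain
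\[
\sum_i\big(\mu(S_i)-\pi_b(S_i)\big)^2\le\frac6hD(\mu\|\pi_b).
\]

\section{Derivation of the first passage bound}\label{app:fpt}
Here we prove Lemma \ref{lem:plus}. Let $\lambda(t)=\lfloor n(t)/s\rfloor+1$ be the \textit{level} of the plus group. The count $n$ rises at a rate $r_+\le kq_\lambda$ and falls at a rate $r_-\ge n-kq_\lambda$. Let $\sigma$ be the first time $t$ at which
\[
n(t)=k\qquad\text{or}\qquad\int_t^{t+1}q_{\lambda(t)}(t')\,dt'\ge\frac1{L(d+1)}.
\]
It suffices to show that
\begin{equation}\label{eq:window}
\Prob(m\le\sigma<m+1)\le e^{sE-s\min(\Gamma_m^+,\Lambda)}.
\end{equation}
In an interval of length at most one before $\sigma$, each of the $L$ levels contributes at most $1/(L(d+1))$ to $\int q_{\lambda(t)}(t)\,dt$, as one sees at the first visit to that level. So this integral is at most one over any interval before $\sigma$ of length at most $d+1$.

\textit{A martingale.} Fix a time $\tau\in\mathcal I_m$ and a bounded function $z(t,\lambda)\ge1$. From time $\tau$, consider
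\[
\mathcal M_t=\prod_{\text{rises}}(Lz)\prod_{\text{falls}}L^{-1}\ \exp\Big(-\int_\tau^t\big[(Lz-1)r_++(L^{-1}-1)r_-\big]\,dt'\Big),
\]
where $z$ is evaluated at the level just before each rise. This is a non-negative martingale of mean one. The falls exceed the rises by at most $k$. Therefore, if $\tau\le\sigma<m+1$ and $\int_\tau^\sigma zq_\lambda\le L$,
\begin{equation}\label{eq:mart}
\mathcal M_\sigma\ge e^{-C_Ls}\Big(\prod_{\text{rises}}z\Big)\exp\Big((1-L^{-1})\int_\tau^\sigma n\,dt\Big).
\end{equation}

\textit{Classes of trajectories.} Suppose that $m\le\sigma<m+1$, and let $l_*=\lfloor n(\sigma)/s\rfloor$. For $1\le l\le l_*$, let $t_l$ be the last time up to $\sigma$ at which $n$ rises to $ls$. Then $n\ge ls$ on $[t_l,\sigma]$, and for $l\ge2$ there are at least $s$ rises from level $l$ during $(t_{l-1},t_l]$.

One class consists of the trajectories with $l_*\ge1$ and $t_1<m-d$. They have $n\ge s$ throughout $[m-d,m]$. Using Eq.~\eqref{eq:mart} with $z=1$ and $\tau=m-d$, optional stopping and Markov's inequality bound their probability by $\exp(C_Ls-(1-L^{-1})s\Lambda)$.

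For the other trajectories, round each $t_l$ down to a multiple $\tau_l$ of $\kappa=1/\lceil2e^\Lambda\rceil$, and classify them by $l_*$ and $(\tau_l)$. The number of classes is bounded independently of $s$, $m$ and the policy. Fix a non-empty class, and put
\[
y_l=\kappa+\int_{\tau_{l-1}}^{\tau_l}q_l\,dt\quad(2\le l\le l_*),\qquad
\Xi=\sum_{l=2}^{l_*}\Big[\log\max(1,1/y_l)+m+2-\tau_{l-1}\Big].
\]
This class has probability at most $\exp(C_Ls-(1-L^{-1})s\Xi)$. If $l_*\le1$ there is nothing to prove. Otherwise take $\tau=\tau_1$. For $2\le l\le l_*$ let $z=\max(1,1/y_l)$ at level $l$ during $[\tau_{l-1},\tau_l+\kappa]$, and let $z=1$ elsewhere. On the class,
\[
\int_\tau^\sigma zq_\lambda\le L,\qquad\prod_{\text{rises}}z\ge\prod_{l=2}^{l_*}\max(1,1/y_l)^s,\qquad\int_\tau^\sigma n\ge s\sum_{l=2}^{l_*}(m-1-\tau_{l-1}),
\]
and the bound follows from Eq.~\eqref{eq:mart} as before.

\textit{From a class to a schedule.} If some $y_l\le2\kappa$, then $\Xi\ge\Lambda$. Otherwise take $G_l=[\tau_{l-1},\tau_l]$ for $2\le l\le l_*$. The total cost of these intervals is at most $\Xi+L\log2$.

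If $l_*<L$, the definition of $\sigma$ shows that $q_{l_*+1}$ has integral at least $1/(L(d+1))$ over $[\max(m,\tau_{l_*}),m+2]$, where we read $\tau_0=m$. Cut this interval into pieces of equal mass, one for each remaining index up to $L$. Since $q_l$ increases with $l$, each piece costs at most $2+\log(L^2(d+1))\le C_L\log\beta$. This completes a schedule for $2,\dots,L$.

In all cases $\Xi\ge\min(\Gamma_m^+,\Lambda)-C_L\log\beta$. Every class therefore has probability at most
\[
\exp\big(-s\min(\Gamma_m^+,\Lambda)+s\Lambda/L+sC_L\log\beta\big).
\]
Here $\Lambda/L\le2\beta f/\theta_*$, and for large $T$ there are at most $e^s$ classes. Summing over them proves Eq.~\eqref{eq:window}. \qed

\end{document}
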